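# A Short Proof that Counting Markov Equivalence Classes with a Given Skeleton is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

Directed acyclic graphs (DAGs) that entail the same conditional independence relations form a *Markov equivalence class* (MEC). The members of an MEC share their underlying undirected graph, called the skeleton, but one skeleton can carry many MECs.

How quickly can these be counted? For a skeleton with $n$ vertices, treewidth $k$ and maximum degree $\delta$, Sharma proved that $O(n(2^{O(k^4\delta^4)}+n^2))$ time suffices. The proof is a long analysis of how edge orientations propagate across a separator.

We give a short proof of this theorem. By inclusion–exclusion over sinks, the number of MECs is a signed count of the weak orders of the vertices that avoid one pattern on three vertices. Ordinary dynamic programming evaluates this count with $2^{O(k\delta\log(k\delta))}n$ arithmetic operations. A small refinement removes the degree and needs only $2^{O(k\log k)}n$ operations.

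## 1 Introduction

A Bayesian network describes conditional independence among random variables by a DAG. Different DAGs can describe the same relations, so these relations identify only an equivalence class of DAGs. By a theorem of Verma and Pearl (1990), the class is determined by the skeleton and the *v-structures*, which are the induced subgraphs $a\to b\leftarrow c$.

For example, the path $a-b-c$ has four acyclic orientations. The orientation $a\to b\leftarrow c$ is alone in its class, and the other three form a second class. In general, the number of MECs with a given skeleton is the number of models that remain possible once all adjacencies are known. We study how to compute it.

**Our Contributions.** Sharma (2024) showed that the MECs whose skeleton is a connected graph $G$ can be counted in $O(n(2^{O(k^4\delta^4)}+n^2))$ time. Here $n$, $k$ and $\delta$ are the number of vertices, the treewidth and the maximum degree of $G$. We give a new proof of this result (Theorem 5.2), and lower the exponent to $O(k\delta\log(k\delta))$.

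The only fact about Markov equivalence that we use is the Verma–Pearl criterion. The proof needs no essential graphs, Meek rules, chordal graphs or lexicographic search. In a separate section we remove the dependence on $\delta$ (Theorem 6.2).

**Related Work.** Radhakrishnan, Solus and Uhler (2017, 2018) studied the MECs of a fixed skeleton through generating functions, with formulas for special families and bounds for trees.

The closest work is that of Sharma (2024). It represents MECs by essential graphs, as characterized by Andersson, Madigan and Perlman (1997), and glues them using summaries called shadows. A sequel (Sharma, 2023) obtains time $O(n(2^{O(k^2\delta^2)}+n^2))$ for chordal graphs and $O(n^2\delta)$ for trees. We know of no other proof of the general bound. The counting form of Courcelle's theorem (Arnborg, Lagergren and Seese, 1991) can be applied to essential graphs, but it does not supply such a bound. From Sharma's algorithm we keep the outer frame: we enlarge each bag by its neighbors, and recurse by cutting an edge of the tree decomposition.

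Inclusion–exclusion over sinks is the method of Robinson (1973) for counting labeled DAGs, and Tian and He (2009) use a version indexed by vertex subsets. Steinsky (2003) applied the method to MECs of size one. See Steinsky (2013) for the enumeration of all MECs on $n$ labeled vertices. Deleting sinks also drives the extension algorithm of Dor and Tarsi (1992).

Our counting formula is an analogue for MECs of the theorem of Stanley (1973). In one form, that theorem counts acyclic orientations by a signed sum over ordered partitions into independent sets.

**Technical Overview.** We apply inclusion–exclusion to the vertices that are a sink in *some* member of a class. Such a vertex decides every potential v-structure that contains it, so deleting it loses no information. This gives a recurrence over induced subgraphs (Lemma 3.1).

Unrolling the recurrence gives a signed sum over the sequences of deleted sets, which are weak orders of the vertices (Theorem 3.2). The only constraint on these weak orders concerns induced paths on three vertices. Neither equivalence nor acyclicity has to be tested any longer.

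Weak orders on the two sides of a separator can be merged in many ways, but the signs of the merges cancel down to a single term (Lemma 2.4). The sum therefore factors across separators (Lemma 3.4), and it is enough to store one integer for each weak order of a bag.

**Paper Structure.** Section 2 fixes terminology, and Section 3 proves the counting formula and its factorization. Section 4 gives the algorithm. Section 5 bounds its running time and completes the proof of the main theorem. Section 6 contains the refinement, and Section 7 lists open problems.

## 2 Preliminary

### 2.1 Existing definitions and related results

Fix a simple undirected graph $G=(V,E)$. We write $G[U]$ for the subgraph induced by $U$, and $N[U]$ for $U$ together with all its neighbors. The graph $G^2$ joins two vertices when their distance in $G$ is one or two.

An *unshielded triple*, or simply a *triple*, is an induced path $a-b-c$ of $G$. Its *middle* is $b$ and its *ends* are $a$ and $c$. It may equally be written $c-b-a$. In an orientation of $G$, the triple is a *v-structure* if it is oriented $a\to b\leftarrow c$. A *sink* is a vertex with no outgoing edge.

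**Theorem 2.1** (Verma and Pearl, 1990). *Two DAGs on the same vertices are Markov equivalent exactly when their skeletons coincide and their v-structures coincide.*

An *MEC of $G[U]$* is thus a maximal set of acyclic orientations of $G[U]$ with the same v-structures. We write $m(U)$ for the number of MECs of $G[U]$. In particular, $m(\varnothing)=1$.

A *tree decomposition* of a graph $H$ is a tree $T$ with a *bag* $R_t\subseteq V(H)$ at each node $t$. Every edge of $H$ must lie within a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. The *treewidth* of $H$ is the least possible width. For a subtree $T'$, we write $U(T')$ for the union of its bags.

**Property 2.2** (Separation; see Diestel, 2005, Lemma 12.3.1). *In a tree decomposition of $H$, let $T_1\ni r$ and $T_2\ni s$ be disjoint subtrees, where $rs$ is a tree edge. Put $I=R_r\cap R_s$. Then $U(T_1)\cap U(T_2)=I$, and no edge of $H$ joins $U(T_1)\setminus I$ to $U(T_2)\setminus I$.*

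**Theorem 2.3** (Korhonen, 2021). *Given an $n$-vertex graph of treewidth $k$, one can compute a tree decomposition of width at most $2k+1$ in time $2^{O(k)}n$.*

A *weak order* on a finite set $X$ is a sequence $\pi=(S_1,\dots,S_r)$ of nonempty *blocks* that partition $X$. We write $|\pi|=r$, and $\pi(v)=i$ when $v\in S_i$. The *sign* of $\pi$ is
$$\operatorname{sgn}(\pi)=(-1)^{|X|-|\pi|}.$$
The restriction $\pi|_Y$ to $Y\subseteq X$ intersects each block with $Y$ and discards the empty intersections. The empty set has one weak order, of sign $1$.

The next identity is a form of the standard fact that an open cell of dimension $d$ has combinatorial Euler characteristic $(-1)^d$. We prove it directly.

**Lemma 2.4** (Merging weak orders). *Let $\alpha$ and $\beta$ be weak orders on $X$ and $Y$ with the same restriction $\gamma$ to $X\cap Y$. Summing over weak orders $\pi$ on $X\cup Y$, we have*
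$$\sum_{\pi:\ \pi|_X=\alpha,\ \pi|_Y=\beta}\operatorname{sgn}(\pi)=\operatorname{sgn}(\alpha)\operatorname{sgn}(\beta)\operatorname{sgn}(\gamma).$$

*Proof.* The blocks of $\pi$ that meet $X\cap Y$ are forced. The $i$th of them is the union of the blocks of $\alpha$ and $\beta$ that contain the $i$th block of $\gamma$. These blocks leave $|\gamma|+1$ gaps, and every other block of $\alpha$ or $\beta$ falls in a prescribed gap.

To specify $\pi$, we interleave the two sequences of blocks in each gap, independently of the other gaps. In doing so we may fuse a block of $\alpha$ with a block of $\beta$. If there are $f$ such fusions in all, then $|\pi|=|\alpha|+|\beta|-|\gamma|-f$. Hence
$$\operatorname{sgn}(\pi)=(-1)^f\operatorname{sgn}(\alpha)\operatorname{sgn}(\beta)\operatorname{sgn}(\gamma).$$

For a gap with $p$ blocks of $\alpha$ and $q$ blocks of $\beta$, let $d(p,q)$ be the sum of $(-1)^{\text{number of fusions}}$ over its interleavings. Clearly $d(p,0)=d(0,q)=1$. For $p,q\ge1$, the first block comes from $\alpha$, from $\beta$, or from both, so
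$$d(p,q)=d(p-1,q)+d(p,q-1)-d(p-1,q-1).$$
By induction, $d(p,q)=1$. Multiplying over the gaps gives $\sum_\pi(-1)^f=1$. ∎

### 2.2 New terminology

**Definition 2.5** (Peelable set). A set $S\subseteq U$ is *peelable from $U$* if no triple $a-b-c$ of $G[U]$ has $a,b\in S$.

**Definition 2.6** (Good weak order). A *violation* of a weak order $\pi$ on $U\subseteq V$ is a triple $a-b-c$ of $G[U]$ with
$$\pi(a)=\pi(b)\ge\pi(c).$$
We call $\pi$ *good* if it has no violation.

## 3 Counting MECs of a Graph

**Problem 1.** *Input:* an undirected graph $G=(V,E)$. *Output:* the number $m(V)$ of MECs with skeleton $G$.

We first find a recurrence for $m$. We then solve it in terms of weak orders, and show how the solution splits at a separator.

### 3.1 Deleting sinks

**Lemma 3.1.** *For every nonempty $U\subseteq V$,*
$$m(U)=\sum_{\substack{S\ne\varnothing\\ S\text{ peelable from }U}}(-1)^{|S|-1}\,m(U\setminus S). \tag{1}$$

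*Proof.* For $v\in U$, let $\mathcal M_v$ be the set of MECs of $G[U]$ that contain a DAG in which $v$ is a sink. For nonempty $S\subseteq U$, put $\mathcal M_S=\bigcap_{v\in S}\mathcal M_v$. Every DAG on $U$ has a sink, so inclusion–exclusion gives
$$m(U)=\sum_{\varnothing\ne S\subseteq U}(-1)^{|S|-1}|\mathcal M_S|.$$

Let $M\in\mathcal M_S$. All members of $M$ have the same v-structures, and each vertex of $S$ is a sink in some member. Therefore:

- (i) a triple of $G[U]$ with its middle in $S$ is a v-structure of $M$;
- (ii) a triple of $G[U]$ with an end in $S$ is not a v-structure of $M$.

If $S$ is not peelable, then (i) and (ii) conflict, so $\mathcal M_S=\varnothing$.

Now let $S$ be peelable. Deleting $S$ from equivalent DAGs leaves equivalent DAGs, so deletion defines a map from $\mathcal M_S$ to the MECs of $G[U\setminus S]$. It suffices to show that this map is a bijection. It is injective, because (i) and (ii) decide every triple that meets $S$, and the image decides all other triples.

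For surjectivity, take an acyclic orientation $D$ of $G[U\setminus S]$. Direct all edges between $U\setminus S$ and $S$ into $S$, and orient $G[S]$ along any linear order of $S$. The result is a DAG, and its v-structures are as follows.

- A triple with its middle in $S$ has both ends outside $S$, by peelability. It is a v-structure.
- A triple with its middle outside $S$ and an end in $S$ is not a v-structure.
- A triple that avoids $S$ is oriented as in $D$.

So the MEC of this DAG does not depend on the linear order chosen. Any vertex of $S$ can be placed last, which makes it a sink. This MEC therefore lies in $\mathcal M_S$, and it maps to the class of $D$. ∎

### 3.2 A formula for the number of MECs

**Theorem 3.2.** *For every $U\subseteq V$,*
$$m(U)=\sum_{\pi\text{ a good weak order on }U}\operatorname{sgn}(\pi).$$

*Proof.* Both sides equal $1$ when $U=\varnothing$. Otherwise, let $\pi$ be a weak order on $U$ with last block $S$. The violations with middle in $S$ are exactly the triples $a-b-c$ of $G[U]$ with $a,b\in S$. A violation with middle outside $S$ avoids $S$ altogether.

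Hence $\pi$ is good exactly when $S$ is peelable from $U$ and $\pi|_{U\setminus S}$ is good. Moreover, $\operatorname{sgn}(\pi)=(-1)^{|S|-1}\operatorname{sgn}(\pi|_{U\setminus S})$. So the right side satisfies recurrence (1), and the theorem follows by induction on $|U|$. ∎

For the path $a-b-c$, the good weak orders are the six linear orders and four of the six weak orders with two blocks. The formula gives $6-4=2$.

**Remark 3.3** (A check, not used later). A set $S$ is peelable from $V$ exactly when $G[S]$ is a disjoint union of cliques and the vertices of each clique have the same neighbors outside $S$. Summing (1) over all graphs on $n$ labeled vertices shows that the total number $e_n$ of MECs satisfies
$$e_0=1,\qquad e_n=\sum_{s=1}^n(-1)^{s-1}\binom ns e_{n-s}\sum_{j=1}^s{s\brace j}2^{j(n-s)},$$
where ${s\brace j}$ counts the partitions of an $s$-set into $j$ blocks. For $n=1,\dots,6$ this gives $1,\ 2,\ 11,\ 185,\ 8782,\ 1067825$. These agree with the computer enumeration of Gillispie and Perlman (2002); see OEIS A007984.

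### 3.3 Splitting the formula at a separator

For $R\subseteq U\subseteq V$, define a table indexed by the weak orders $\rho$ on $R$:
$$F_{U,R}(\rho)=\sum_{\substack{\pi\text{ good on }U\\ \pi|_R=\rho}}\operatorname{sgn}(\pi).$$

**Lemma 3.4.** *Let $R_1\subseteq U_1\subseteq V$ and $R_2\subseteq U_2\subseteq V$ satisfy $U_1\cap U_2=R_1\cap R_2=I$, and put $U=U_1\cup U_2$. Suppose that every triple of $G[U]$ lies within $U_1$ or within $U_2$. Then, for every weak order $\rho$ on $R_1$,*
$$F_{U,R_1}(\rho)=\operatorname{sgn}(\rho|_I)\;F_{U_1,R_1}(\rho)\sum_{\substack{\sigma\text{ on }R_2\\ \sigma|_I=\rho|_I}}F_{U_2,R_2}(\sigma). \tag{2}$$

*Proof.* By the hypothesis on triples, a weak order $\pi$ on $U$ is good exactly when $\alpha=\pi|_{U_1}$ and $\beta=\pi|_{U_2}$ are both good. Group the terms of $F_{U,R_1}(\rho)$ by the pair $(\alpha,\beta)$. The groups correspond to the pairs of good weak orders with $\alpha|_{R_1}=\rho$ and $\beta|_I=\rho|_I$. By Lemma 2.4, each group contributes $\operatorname{sgn}(\rho|_I)\operatorname{sgn}(\alpha)\operatorname{sgn}(\beta)$. Summing over $\alpha$ and $\beta$ gives (2). ∎

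## 4 Algorithm for Counting MECs of a Graph

The algorithm applies (2) once for each edge of a tree decomposition.

> **Algorithm 1: Count-MEC$(G)$**
>
> 1. Compute a tree decomposition $T$ of $G$ by Theorem 2.3, and choose a root $r$.
> 2. Replace every bag $R_t$ by $N[R_t]$.
> 3. Return the sum of the entries of Table$(T,r)$.

> **Algorithm 2: Table$(T',r)$**, for a subtree $T'$ with root $r$
>
> 1. If $r$ is the only node of $T'$, return the following table. Its entry at a weak order $\rho$ on $R_r$ is $\operatorname{sgn}(\rho)$ if $\rho$ is good, and $0$ otherwise.
> 2. Choose a child $s$ of $r$ in $T'$. Delete the edge $rs$ to obtain subtrees $T_1\ni r$ and $T_2\ni s$.
> 3. Compute Table$(T_1,r)$ and Table$(T_2,s)$.
> 4. Combine these two tables by (2), with $R_1=R_r$ and $R_2=R_s$, and return the result.

**Lemma 4.1.** *Algorithm 1 returns $m(V)$.*

*Proof.* We first check that the enlarged bags form a tree decomposition of $G^2$. Two vertices adjacent in $G^2$ lie in the closed neighborhood of a single vertex, so they share an enlarged bag. The enlarged bags containing a vertex $v$ are those whose original bag contains $v$ or a neighbor of $v$. The original subtree of each neighbor meets the original subtree of $v$, so the union of all these subtrees is connected.

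Next we show by induction that Table$(T',r)$ returns $F_{U(T'),R_r}$. For a single node, this is the definition of $F_{R_r,R_r}$. Otherwise put $U_i=U(T_i)$, and apply Property 2.2 to $G^2$. It gives $U_1\cap U_2=R_r\cap R_s$. The vertices of a triple are pairwise adjacent in $G^2$, so it also shows that no triple meets both $U_1\setminus U_2$ and $U_2\setminus U_1$. Thus Lemma 3.4 applies, which completes the induction.

Finally, $U(T)=V$, and the entries of $F_{V,R_r}$ sum to $m(V)$ by Theorem 3.2. ∎

## 5 Time Complexity

Let $G$ be connected. We may assume $n\ge3$, since otherwise the answer is $1$. Then $k\ge1$ and $\delta\ge2$. A *step* is an elementary operation, or one addition or multiplication of integers.

**Lemma 5.1.** *Algorithm 1 takes $2^{O(k\delta\log(k\delta))}n$ steps, and its integers have $O(n\log n)$ bits.*

*Proof.* The tree $T$ is built in time $2^{O(k)}n$, which also bounds its number of nodes. Each enlarged bag has at most $w=(2k+2)(\delta+1)=O(k\delta)$ vertices, and is built in time polynomial in $w$.

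Algorithm 2 is called once for each node and once for each edge of $T$. The sets $U(T')$ are never constructed. A bag has at most $w^w$ weak orders. Restricting one of them, or testing whether it is good, takes time polynomial in $w$. So each call takes $w^{2w+O(1)}$ steps apart from its recursive calls, which gives the stated total.

There are at most $n^n$ weak orders on any subset of $V$, so the absolute values of the entries of a table sum to at most $n^n$. Every sum or product of entries that we form therefore has absolute value at most $n^{2n}$. ∎

The main theorem follows.

**Theorem 5.2.** *Let $G$ be a connected undirected graph with $n$ vertices, treewidth $k$ and maximum degree $\delta$. The number of MECs with skeleton $G$ can be computed in time*
$$O\big(n(2^{O(k\delta\log(k\delta))}+n^2)\big),\qquad\text{and hence in time}\qquad O\big(n(2^{O(k^4\delta^4)}+n^2)\big).$$
*This holds whether arithmetic has unit cost or is charged by the bit.*

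*Proof.* By Lemmas 4.1 and 5.1, the answer is found in $Kn$ steps, where $K=2^{O(k\delta\log(k\delta))}$. This settles the unit-cost case.

Integers of $L$ bits can be added or multiplied in $O(L^{\log_2 3})$ bit operations (Karatsuba and Ofman, 1962). Since $\log_2 3<8/5$, each step costs $O(n^{8/5})$. Now
$$Kn^{8/5}=(K^5)^{1/5}(n^2)^{4/5}\le K^5+n^2,$$
so the total time is $O(n(K^5+n^2))$. ∎

## 6 Removing the Dependence on the Degree

We enlarged the bags so that no triple would cross a separator. We can instead keep the original bags, and detect crossing violations with two extra bits for each vertex of a bag.

Let $\pi$ be a weak order on $U$, and let $R\subseteq U$. The *trace* of $\pi$ on $R$ is $(\pi|_R,A,C)$, where
$$\begin{aligned}
A&=\{b\in R:\ \pi(a)=\pi(b)\text{ for some neighbor }a\in U\setminus R\text{ of }b\},\\
C&=\{b\in R:\ \pi(c)\le\pi(b)\text{ for some neighbor }c\in U\setminus R\text{ of }b\}.
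\end{aligned}$$
Together with $G[R]$, the trace on $R$ determines the trace on any subset of $R$.

**Lemma 6.1.** *Let $U=U_1\cup U_2$ and $I=U_1\cap U_2\subseteq R_1\subseteq U_1$. Suppose that no edge of $G$ joins $U_1\setminus I$ to $U_2\setminus I$. Let $\pi$ be a weak order on $U$, and let $\pi_i=\pi|_{U_i}$ have trace $(\gamma,A_i,C_i)$ on $I$.*

1. *The order $\pi$ is good exactly when $\pi_1$ and $\pi_2$ are good and $A_1\cap C_2=A_2\cap C_1=\varnothing$.*
2. *If $\pi_1$ has trace $(\rho,A,C)$ on $R_1$, then $\pi$ has trace $(\rho,\,A\cup A_2,\,C\cup C_2)$ on $R_1$.*

*Proof.* A triple of $G[U]$ that lies in neither $U_1$ nor $U_2$ has a vertex in $U_1\setminus I$ and a vertex in $U_2\setminus I$. These two are nonadjacent, so they are its ends, and its middle is in $I$. Conversely, every path of this shape is induced. Hence the middles of the violations that lie in neither side form the set $(A_1\cap C_2)\cup(A_2\cap C_1)$. This proves item 1.

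For item 2, the set $U\setminus R_1$ is the union of $U_1\setminus R_1$ and $U_2\setminus I$. A vertex of $R_1$ with a neighbor in $U_2\setminus I$ must lie in $I$, so $A_2$ and $C_2$ account for all such neighbors. ∎

**Theorem 6.2.** *The MECs of an $n$-vertex graph of treewidth $k\ge1$ can be counted in $O(2^{O(k\log k)}n)$ steps, whatever its degree.*

*Proof.* Omit line 2 of Algorithm 1, and index the tables by traces on the root bag. Each entry is now the sum of the signs of the good weak orders with that trace. For a single node, the entry at $(\rho,\varnothing,\varnothing)$ is $\operatorname{sgn}(\rho)$ when $\rho$ is good, and all other entries are $0$.

To combine tables $F_1$ and $F_2$, start from the zero table. For each pair of traces $\theta_1$ on $R_r$ and $\theta_2$ on $R_s$, compute the traces $(\gamma_i,A_i,C_i)$ that they determine on $I=R_r\cap R_s$. If $\gamma_1=\gamma_2$ and $A_1\cap C_2=A_2\cap C_1=\varnothing$, add
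$$\operatorname{sgn}(\gamma_1)\,F_1(\theta_1)\,F_2(\theta_2)$$
to the entry specified by item 2 of Lemma 6.1.

Property 2.2, applied to $G$, supplies the hypotheses of Lemma 6.1. By that lemma, for good $\pi_1$ and $\pi_2$ that agree on $I$, either all their merges are good or none is, according to the test above. All these merges have the specified trace, and Lemma 2.4 gives the sum of their signs. So the combined table is correct.

Bags have at most $w=2k+2$ vertices, so a table has at most $(4w)^w$ entries. Every nonempty subgraph of $G$ has a vertex of degree at most $k$. By repeatedly deleting a vertex of minimum degree, we can store each edge at one of its ends, with at most $k$ edges per vertex. This takes $O(kn)$ time, after which an adjacency test takes $O(k)$ time. Each call therefore takes $w^{O(w)}$ steps, and there are $2^{O(k)}n$ calls. ∎

## 7 Conclusion and Open Problems

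The number of MECs with a given skeleton is a signed count of weak orders subject to one constraint on triples. Sharma's theorem follows by evaluating this count over a tree decomposition, and the same formula gives an algorithm parameterized by treewidth alone.

Our results do not decide whether the problem is #P-hard on general graphs. It would also be interesting to know whether $2^{O(k)}n^{O(1)}$ time is possible.
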